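# Model-free Aggregation of Features with Close Influence: The Optimal Trade-off in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A main reason to ask whether features have close influence on a response is to merge them, for instance by replacing a group of counts with its total. Closeness of influence can be tested for one given pair without a model for $\mathcal L(Y|X)$. In this work, we study how to partition all $d$ features into few groups with nearly the least possible loss of predictive accuracy. We first show that the pairwise closeness values can carry no information about a good partition. We then give a polynomial-time procedure that queries the response at chosen inputs and finds $2k^{1+\gamma}$ groups whose excess risk is at most $O(1/\gamma)$ times that of the best $k$ groups, up to an arbitrarily small additive error. The conditional law is unrestricted apart from a moment bound, and the factor depends on neither $d$ nor $k$. The features may be exchangeable, or independent Gaussian or Poisson variables aggregated by sums. We prove that the order $1/\gamma$ is optimal unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The procedure also gives a finite-sample test of the hypothesis that $k$ groups suffice, and it applies to grouping training samples in the datamodel framework.

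## 1 Introduction

In linear regression, features with equal coefficients can be replaced by their sum, so aggregating features amounts to clustering coefficients. A general conditional law $\mathcal L(Y|X)$ has no coefficients to cluster. Mehrabi & Rossi (2023) proposed a substitute: two features have *symmetric influence* if swapping them leaves the conditional law unchanged. They gave a finite-sample test for a given pair, named feature aggregation as a motivation, and left many pairs and larger groups to future work.

A group of features is more than a collection of pairs. Every swap inside a group may be nearly harmless while merging the group destroys the signal. There are also exponentially many partitions to choose from. This leads to the following question.

> *(\*) With no model for the response, can we efficiently partition the features into few groups whose aggregates predict nearly as well as those of the best partition?*

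We show that the answer is yes, and we determine the price of efficiency. Let $\mathrm{opt}_k$ be the least excess risk attainable with $k$ groups. With $2k^{1+\gamma}$ groups, excess risk $O(\mathrm{opt}_k/\gamma)+\varepsilon$ is attainable in polynomial time. Attaining $\mathrm{opt}_k/(10\gamma)+\varepsilon$ is NP-hard for every fixed $\gamma\le 1/4$.

### 1.1 Motivation Behind Question (\*)

Counts of rare words or microbial species are often useful only after they have been added up (Yan & Bien, 2021). The aggregates keep their original units, so they are easy to interpret.

The same need arises in data attribution. In datamodels (Ilyas et al., 2022), each feature records whether one sample was used for training. A good partition then identifies types of training samples such that only the number of samples of each type matters.

### 1.2 Related Work

For linear models, groups can be found by fusing coefficients (Ke et al., 2015) or by pruning a tree given in advance (Yan & Bien, 2021; Shao et al., 2021). Bonetti et al. (2023) propose greedy merging rules for nonlinear problems. Christie & Aston (2023) and Soleymani et al. (2026) estimate an unknown group under which the regression function is *exactly* invariant, the latter in polynomial time.

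The closest results come from property testing. Blais et al. (2015) introduced a symmetric influence for sets of Boolean variables, and test whether all but $k$ variables form one symmetric group. Blais et al. (2018) distinguish functions that are close to depending on $k$ variables from those that are far from depending on $4k$. Bogdanov & Wang (2020) partition variables to approximate an additive decomposition. Bandyapadhyay et al. (2021) study the parameterized complexity of deleting coordinates before clustering, which is close to the problem behind our lower bound. To our knowledge, no polynomial-time method was known to approximate $\mathrm{opt}_k$ within a dimension-free factor for a general regression function, even with polynomially many groups.

Our method borrows several ideas:

- Its outer loop resembles filtering in robust estimation (Diakonikolas et al., 2016) and the local-ratio method (Bar-Yehuda & Even, 1985).
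- Its inner loop combines the greedy rule of Plesník (1987) with multiplicative weights (Freund & Schapire, 1997).
- It converts entropy into distance through a Gaussian channel (Guo et al., 2005; Eldan, 2020).
- Squared swap distances are much studied for the interchange process (Caputo et al., 2010; Alon & Kozma, 2020; Hermon & Salez, 2021). Lemma A.2 belongs to that circle of ideas. It is a tool here and is proved in full.

Three comments delimit the scope of the paper.

1. *(Access to the response)* We assume that a response can be drawn at a chosen input, as in datamodels, simulators and trained predictors. This is stronger than having i.i.d. data, which we treat in Section 5.3.
2. *(Feature distribution)* As in Mehrabi & Rossi (2023), the assumptions are placed on $\mathcal L(X)$. Proposition 4.2 shows that some such assumption is necessary.
3. *(Constants)* Our constants and the degree of the running time are large and not optimized. The results are theoretical, and we report no experiments.

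### 1.3 Summary of contributions and organization

- In Section 2, we define the loss of a partition and show that pairwise distances do not determine a good one. We then give our procedure and a test with finite-sample control of the type I error.
- In Section 3, we analyze its power and obtain our main result, an oracle inequality against all partitions (Theorem 3.2).
- In Section 4, we prove the matching computational lower bound.
- In Section 5, we treat datamodels, counts with unequal frequencies, and i.i.d. data.

### 1.4 Notation

Let $[d]=\{1,\dots,d\}$ with $d\ge2$, and let $\mathbf e_i$ be the standard basis vectors. A partition $\mathcal P$ of $[d]$ has $|\mathcal P|$ groups. Logarithms are natural. For a function $g$ of the features, $\|g\|^2=\mathbb E\|g(X)\|^2$ and $(\tau_{ij}g)(x)=g(x_{\mathsf{swap}(i,j)})$.

*Weights* are nonnegative numbers $w_{ij}$ indexed by unordered pairs of distinct features. Their *degree* is $\max_i\sum_j w_{ij}$.

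## 2 Problem Formulation

The response $Y$ takes values in a separable real Hilbert space and is scaled so that $\mathbb E\|Y\|^4\le1$. Let $f(x)=\mathbb E[Y|X=x]$. We can sample $X$, draw an independent response at any chosen $x$, and take inner products of responses. We consider two settings.

- **(S1)** $X$ is exchangeable. The aggregate of a group is the multiset of its values. For binary features this is equivalent to their sum.
- **(S2)** The features are i.i.d. standard Gaussian or i.i.d. Poisson. The aggregate of a group is its sum.

Let $E_C$ be conditional expectation given the aggregate of $C\subseteq[d]$ and all features outside $C$. In both settings these projections commute for disjoint groups. Their product $E_{\mathcal P}=\prod_{C\in\mathcal P}E_C$ is conditional expectation given all aggregates of $\mathcal P$. Put $\nabla_{ij}=1-E_{\{i,j\}}$.

**Definition 2.1 (Aggregation loss).** The loss of a partition and the optimal loss are
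$$L(\mathcal P)=\|f-E_{\mathcal P}f\|^2,\qquad \mathrm{opt}_k=\min_{|\mathcal P|\le k}L(\mathcal P).$$
The *influence distance* under a function $g$ is $\rho_g(i,j)=\|\nabla_{ij}g\|$, with $\rho_g(i,i)=0$.

Thus $L(\mathcal P)$ is the excess squared risk of the best predictor that sees only the aggregates. The next proposition relates these quantities to familiar ones.

**Proposition 2.2.**

1. If $X\sim\mathsf N(0,I_d)$ and $f(x)=\sum_i x_i\beta_i$, then $\rho_f(i,j)^2=\|\beta_i-\beta_j\|^2/2$, and $L(\mathcal P)$ is the $k$-means cost of $\mathcal P$ for the points $\beta_i$.
2. Replace a real response $Y$ by the function $\mathbb I(Y\le\cdot)\in L^2(\mathsf N(0,1))$. Then $L(\mathcal P)=0$ if and only if $\mathcal L(Y|X)$ depends only on the aggregates.
3. In (S1), suppose there are finitely many labels, with probabilities $p(y|x)$. Take the response to be the function $(y,t)\mapsto\mathbb I(0<t\le p(y|X))$, with counting measure in $y$ and Lebesgue measure in $t$. Then
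$$2\rho_f(i,j)^2=\mathbb E\big[d_{\mathsf{TV}}\big(p(\cdot|X),p(\cdot|X_{\mathsf{swap}(i,j)})\big)\big],$$
which is the quantity tested by Mehrabi & Rossi (2023).

All proofs are in Appendix A. Part 1 suggests clustering the features by $\rho_f$. Outside the linear model this can fail completely.

**Proposition 2.3.** Let $d\ge4$ be even. In (S1) there is a family of models, all with the same distances $\rho_f$ and with $\mathrm{opt}_2\le1/d$, such that every partition with at most $d/2$ groups has loss at least $1/8$ on average over the family.

### 2.1 Testing whether $k$ groups suffice

For $1\le k\le K<d$ and a tolerance $\tau>0$, consider the null hypothesis
$$\mathcal H_0:\ \mathrm{opt}_k\le\tau. \tag{1}$$
Our procedure may use $K$ groups. Throughout, we write
$$m=K+1,\qquad \lambda=\frac{\log(m/k)}{\log m},\qquad \kappa=\frac{m-k}{m},\qquad \Gamma(k,K)=\frac{10^{21}}{\lambda\sqrt\kappa}.$$

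For weights $w$, define
$$\Delta_w=\sum_{i<j}w_{ij}\nabla_{ij},\qquad \mathcal E_w(g)=\langle g,\Delta_wg\rangle=\sum_{i<j}w_{ij}\,\rho_g(i,j)^2 .$$
A partition $\mathcal P$ defines weights of degree at most 2, equal to $2/|C|$ on pairs inside a group $C$ and zero elsewhere. We denote the corresponding operator and form by $\Delta_{\mathcal P}$ and $\mathcal E_{\mathcal P}$.

**The procedure.** In Proposition 2.3, a component of $f$ with tiny norm distorts every distance. We therefore alternate between two steps. We try to cluster the features by their current distances. If this fails, we average the function slightly over well-chosen pairs. The pairs are chosen so that the averaging removes part of the distorting component, whichever partition is optimal.

> **Algorithm 1: Aggregation with budget $B$**
>
> **Input:** $K$, a budget $B>0$ and a level $\alpha$.
> **Output:** a partition with at most $K$ groups, or "fail".
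>
> Set $g_0=f$ and $\eta=10^{-9}d^{-3}$. For $n=0,\dots,1/\eta-1$:
>
> 1. With $g=g_n$, use fresh queries to find $\theta_1,\dots,\theta_d\in\mathbb R^d$ such that, for all pairs,
> $$\rho_g(i,j)^2\le\|\theta_i-\theta_j\|^2\le10^4\rho_g(i,j)^2+\frac{B}{2d}. \tag{2}$$
> 2. Run Algorithm 2 on these points. If it returns a partition, output it and stop.
> 3. Otherwise it returns weights $w$. Set $g_{n+1}=g_n-\eta\Delta_wg_n$.
>
> If the loop ends, output "fail".

The functions $g_n$ are never stored. The operator $1-\eta\Delta_w$ is a random perturbation of the input: with probability $\eta w_{ij}$, resample the pair $\{i,j\}$ given its aggregate. We access $g_n$ by composing these perturbations before drawing a response. Lemma A.4 shows that the algorithm takes time polynomial in $d$, $1/B$ and $\log(1/\alpha)$.

**Decision rule.** Run Algorithm 1 with $B=\Gamma(k,K)\tau$. Reject $\mathcal H_0$ if it fails.

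**Size of the test.** The following guarantee is non-asymptotic.

**Theorem 2.4.** If $B\ge\Gamma(k,K)\,\mathrm{opt}_k$ for some $k\le K$, then Algorithm 1 fails with probability at most $\alpha$. In particular, the test of (1) has type I error at most $\alpha$.

### 2.2 Choice of the averaging weights

Let $T$ be a set of $m$ features with distinct points $\theta_i$. Draw $I$ uniformly from $T$ and observe $Z_\beta=\sqrt\beta\,\theta_I+\xi$, where $\xi\sim\mathsf N(0,I_d)$. Let $J_\beta$ be a fresh draw from the posterior of $I$ given $Z_\beta$. For $i\ne j$, define the symmetric weights
$$a^T_{ij}=\int_0^\infty\mathbb P(I=i,\,J_\beta=j)\,\mathrm d\beta .$$
By simulation we obtain weights $\hat a^T$, supported on pairs in $T$, such that
$$a^T_{ij}\le\hat a^T_{ij}\le a^T_{ij}+\frac1{m^2\|\theta_i-\theta_j\|^2}. \tag{3}$$

The feature $I$ has entropy $\log m$. A partition into $k$ groups explains at most $\log k$ of it, so a fraction $\lambda$ remains. The weights $a^T$ turn this into a lower bound on the influence distances of the unexplained part of $g$.

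> **Algorithm 2: A partition or averaging weights**
>
> **Input:** $K$, $B$ and $\theta_1,\dots,\theta_d$.
>
> Let $R=\lceil d\log d\rceil$ and let $p$ be uniform on $[d]$. For $t=1,\dots,R$:
>
> 1. Put $y_i=B(p_i+1/d)$. Scan the features in increasing order of $y_i$. Make $i$ a center if $\|\theta_i-\theta_o\|^2>y_i$ for every earlier center $o$.
> 2. If there are at most $K$ centers, assign each feature to its nearest center and return this partition.
> 3. Otherwise let $T_t$ be the first $m$ centers. For $i\in T_t$ put $r_t(i)=\min_{j\in T_t\setminus\{i\}}\|\theta_i-\theta_j\|$, and put $r_t(i)=\infty$ elsewhere. Multiply each $p_i$ by $\exp\big(B/(md\,r_t(i)^2)\big)$ and renormalize.
>
> Return $w=\dfrac{B}{66R\log m}\displaystyle\sum_{t=1}^R\hat a^{T_t}$.

**Proposition 2.5.** Suppose that (2) and (3) hold.

1. If Algorithm 2 returns a partition $\mathcal Q$, then $\mathcal E_{\mathcal Q}(g)\le4B$.
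2. If it returns weights $w$, then their degree is at most 1 and $\mathcal E_w(g)\le B$.
3. In the second case, for every partition $\mathcal P$ with $|\mathcal P|\le k\le K$ and every function $h$,
$$\mathcal E_{\mathcal P}(h)\le10^{-7}\kappa B\quad\Longrightarrow\quad\mathcal E_w(g-h)\ge10^{-9}\lambda B .$$

## 3 Power Analysis

The algorithm clusters a modified function $g_n$. The next theorem shows that its output is also good for $f$.

**Theorem 3.1.** With probability at least $1-\alpha$, Algorithm 1 either fails or outputs a partition with loss at most $32B$. In particular, the test of (1) has power at least $1-\alpha$ whenever $\mathrm{opt}_K>32\,\Gamma(k,K)\tau$.

So when the test does not reject, it exhibits groups that can be merged with a guaranteed loss. Searching over $B$ gives our main result.

**Theorem 3.2.** Assume (S1) or (S2). Given $K<d$ and $\varepsilon,\alpha\in(0,1)$, one can find, with $\mathrm{poly}(d,1/\varepsilon,\log(1/\alpha))$ time and queries, a partition $\widehat{\mathcal P}$ with at most $K$ groups such that, with probability at least $1-\alpha$,
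$$L(\widehat{\mathcal P})\le64\min_{1\le k\le K}\Gamma(k,K)\,\mathrm{opt}_k+\varepsilon .$$

The procedure does not need to know $k$, and the degree of the polynomial does not depend on $K$. The table lists four cases, with universal implied constants. (If $K\ge d$, singletons have zero loss.)

| Groups used | Factor multiplying $\mathrm{opt}_k$ |
|---|---|
| $k$ | $O(k^{3/2}\log 2k)$ |
| $2k$ | $O(\log 2k)$ |
| $\lfloor 2k^{1+\gamma}\rfloor$, for $0<\gamma\le1$ | $O(1/\gamma)$ |
| $k^2$ | $O(1)$ |

## 4 Computational Limits

For linear models the problem is $k$-means, where $O(k)$ groups give a constant factor (Aggarwal et al., 2009). Tolerant junta testing behaves similarly (Blais et al., 2018). Model-free aggregation is harder than both.

**Theorem 4.1.** Fix $0<\gamma\le1/4$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no $\mathrm{poly}(d,1/\varepsilon)$-time algorithm can, for every model and every given $k$, find with probability at least $2/3$ a partition satisfying
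$$|\widehat{\mathcal P}|\le2k^{1+\gamma},\qquad L(\widehat{\mathcal P})\le\frac{\mathrm{opt}_k}{10\gamma}+\varepsilon .$$
This holds even for uniform binary features, a binary response and an explicitly given model.

Theorems 3.2 and 4.1 show that **the best factor attainable in polynomial time with $2k^{1+\gamma}$ groups is $\Theta(1/\gamma)$**, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. In particular, $O(k)$ groups do not suffice for any constant factor.

Without an assumption on the features, even exact aggregation is intractable.

**Proposition 4.2.** Fix $\delta>0$ and allow $X$ to have any explicitly given finite distribution. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no $\mathrm{poly}(d,1/\varepsilon)$-time algorithm finds a partition with at most $kd^{1-\delta}$ groups and loss at most $\varepsilon$ whenever $\mathrm{opt}_k=0$.

## 5 Grouping of Training Data and Other Features

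### 5.1 Datamodels

Let $X$ be the indicator of a uniformly random subset, of fixed size, of $d$ training samples. Let $Y$ be the rescaled vector of margins that a model trained on this subset attains on any collection of target examples. Training may be randomized.

This is setting (S1), and a query is one training run. Theorem 3.2 therefore groups the training samples, after polynomially many runs, so that the group counts predict $Y$ nearly as well as the counts of the best $k$ groups. No linear surrogate for the training map is assumed.

### 5.2 Counts with unequal frequencies

Rare features seldom share a common frequency. The guarantee extends to this case.

**Proposition 5.1.** Let $n_1,\dots,n_d$ be known positive integers. Suppose the features are independent, either all Poisson with means $n_i\mu$ or all centered Gaussian with variances $n_i$, and are aggregated by sums. Then Theorem 3.2 holds with a larger universal constant in place of 64, and with $\sum_in_i$ in place of $d$ in the running time.

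### 5.3 Independent samples

Given only i.i.d. data, fit any predictor $\hat f$ with $\mathbb E\|\hat f(X)\|^4\le1$ and apply Theorem 3.2 to the response $\hat f(X)$. For every $\mathcal P$, the quantity $\sqrt{L(\mathcal P)}$ is 1-Lipschitz in $f$. Hence the true loss satisfies
$$L(\widehat{\mathcal P})\le258\,\Gamma(k,K)\big(\mathrm{opt}_k+\|\hat f-f\|^2\big)+2\varepsilon .$$
Aggregation thus needs no labeled data beyond those used for prediction.

## 6 Concluding Remarks

We showed that features can be aggregated nearly optimally, in polynomial time and without a model for the response. The procedure measures only pairwise closeness of influence, but it does so for a sequence of averaged versions of the regression function. Its trade-off between the number of groups and the excess risk is optimal up to a universal constant for each fixed $\gamma$.

Several questions remain. With $2k$ groups, the best factor is unbounded and at most $O(\log k)$, and we do not know its order. A variant with practical constants would be valuable. So would an extension to strongly dependent features that are not exchangeable.

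## A Proof of Theorems and Technical Lemmas

### A.1 Technical lemmas

**Lemma A.1.** In (S1) and (S2), the following hold for every square-integrable $g$.

(a) $\|g-\tau_{ij}g\|\le2\rho_g(i,j)$ and $|\rho_g(i,l)-\rho_g(j,l)|\le2\rho_g(i,j)$. Consequently,
$$\rho_g(i,l)\le\tfrac32\big(\rho_g(i,j)+\rho_g(j,l)\big). \tag{4}$$

(b) $\|g-E_{\mathcal P}g\|^2\le\mathcal E_{\mathcal P}(g)$.

(c) Each $C\in\mathcal P$ contains a feature $o_C$ such that $\sum_C\sum_{i\in C}\rho_g(i,o_C)^2\le\mathcal E_{\mathcal P}(g)$.

(d) If weights $v,w$ have degrees at most $a,b$, then
$$\langle\Delta_vg,\Delta_wg\rangle\ge-2\sqrt{ab\,\mathcal E_v(g)\mathcal E_w(g)}.$$

*Proof.* (a) The function $E_{\{i,j\}}g$ is invariant under $\tau_{ij}$, so $g-\tau_{ij}g=(1-\tau_{ij})\nabla_{ij}g$. This gives the first claim. For distinct $i,j,l$ we have $\rho_g(i,l)=\|\nabla_{jl}\tau_{ij}g\|$, which gives the second. It is trivial if two indices coincide. Now $\rho_g(i,l)$ is bounded by both $2\rho_g(i,j)+\rho_g(j,l)$ and $\rho_g(i,j)+2\rho_g(j,l)$, and averaging yields (4).

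(b) Since the $E_C$ are commuting projections, $1-E_{\mathcal P}\preceq\sum_C(1-E_C)$. It suffices to prove
$$1-E_C\preceq\frac2{|C|}\sum_{i<j\in C}\nabla_{ij}. \tag{5}$$

In (S1), $E_C$ averages over permutations of $C$, and $2\nabla_{ij}=1-\tau_{ij}$. In any orthogonal representation of the permutations of $C$, the operator $\sum_{i<j\in C}(1-\tau_{ij})$ is at least $|C|$ on the orthogonal complement of the invariant vectors (Diaconis & Shahshahani, 1981). This is (5).

In (S2) we give a direct proof; for the Poisson case see also Quattropani & Sau (2023). It suffices to treat scalar functions. For $u\in\mathbb R^d$, define
$$\phi_u(x)=e^{\langle u,x\rangle-\|u\|^2/2}\quad\text{or}\quad\phi_u(x)=\prod_i(1+u_i/\sqrt\mu)^{x_i}e^{-\sqrt\mu u_i}$$
in the Gaussian and Poisson$(\mu)$ cases, respectively. These functions span a dense subspace. They satisfy $\langle\phi_u,\phi_v\rangle=e^{\langle u,v\rangle}$ and $E_C\phi_u=\phi_{\Pi_Cu}$, where $\Pi_C$ averages the coordinates in $C$.

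The isometry $\phi_u\mapsto\bigoplus_nu^{\otimes n}/\sqrt{n!}$ therefore turns $E_C$ into $\bigoplus_n\Pi_C^{\otimes n}$. For $i,j\in C$, telescoping and $\Pi_{\{i,j\}}\succeq\Pi_C$ give
$$1-\Pi_{\{i,j\}}^{\otimes n}\succeq\sum_{t=1}^n\Pi_C^{\otimes(t-1)}\otimes(1-\Pi_{\{i,j\}})\otimes1^{\otimes(n-t)} .$$
Sum over pairs with weight $2/|C|$, and use $\frac2{|C|}\sum_{i<j\in C}(1-\Pi_{\{i,j\}})=1-\Pi_C$. The right side telescopes to $1-\Pi_C^{\otimes n}$, proving (5).

(c) If each $o_C$ is uniform in $C$, the left side has mean $\mathcal E_{\mathcal P}(g)$.

(d) As in Knabe (1988), expand the inner product over two pairs. Equal or disjoint pairs give commuting projections and hence nonnegative terms. The remaining terms have total absolute value at most
$$\sum_i\Big(\sum_jv_{ij}\rho_g(i,j)\Big)\Big(\sum_lw_{il}\rho_g(i,l)\Big)\le\sqrt{2a\mathcal E_v(g)}\sqrt{2b\mathcal E_w(g)},$$
by Cauchy–Schwarz. ∎

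**Lemma A.2.** For every $g$ there are $\vartheta_1,\dots,\vartheta_d\in\mathbb R^d$ with
$$\rho_g(i,j)^2\le\|\vartheta_i-\vartheta_j\|^2\le3000\,\rho_g(i,j)^2 .$$

*Proof.* Write $\rho=\rho_g$. We use the inequality of Araki & Yamagami (1981): Hilbert–Schmidt operators satisfy
$$\big\||M|-|M'|\big\|_{\rm HS}\le\sqrt2\,\|M-M'\|_{\rm HS},\qquad |M|=(M^*M)^{1/2}.$$

*Tensor form.* We may regard $g$ as an element of a Hilbert tensor product $G^{\otimes d}\otimes G'$, in which $\tau_{ij}$ exchanges factors $i,j$ and $\nabla_{ij}$ applies a fixed projection $Q$ to these two factors. In (S2) this follows from independence. In (S1), take $G=\mathbb R^d$ and use the isometry
$$g\mapsto(d!)^{-1/2}\sum_{\pi}\pi(\mathbf e_1\otimes\dots\otimes\mathbf e_d)\otimes\pi^{-1}g ,$$
where $\pi$ ranges over all permutations. It turns permutations of features into permutations of the first $d$ factors, and $Q$ is the antisymmetrizer.

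*Two colors.* Order the pairs by $\rho$, breaking ties by a fixed rule. Let $\{i,n(i)\}$ be the first pair containing $i$, and put $r_i=\rho(i,n(i))$. These pairs form a forest, because the last pair of a cycle would be chosen by neither endpoint. Hence we can write $[d]=U\sqcup W$ so that $i$ and $n(i)$ always lie on opposite sides.

*The embedding.* For $i\in U$, view the tensor $g$ as an operator $M_i(g)$ from the factors $(i,W)$ to the remaining factors. Identify its domain with the fixed space $G\otimes G^{\otimes W}$, and put $\Theta_i=|M_i(g)|$.

The map $M_i$ is a linear isometry into the Hilbert–Schmidt operators. For $i,j\in U$, the operators $M_j(g)$ and $M_i(\tau_{ij}g)$ differ only by a relabeling of target factors, so they have the same absolute value. Thus
$$\|\Theta_i-\Theta_j\|_{\rm HS}\le\sqrt2\,\|g-\tau_{ij}g\|\le2\sqrt2\,\rho(i,j). \tag{6}$$
For $l\in W$, let $Q_l$ apply $Q$ to the first factor and to factor $l$. Then
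$$\rho(i,l)=\|M_i(g)Q_l\|_{\rm HS}=\|\Theta_iQ_l\|_{\rm HS}. \tag{7}$$

For any feature $i$, write $\{i,n(i)\}=\{u_i,l_i\}$ with $u_i\in U$ and $l_i\in W$. Define $\vartheta_i=\sqrt{14}\,(\Theta_{u_i},r_i\mathbf e_i)$. For $i\ne j$, put $D=\|\Theta_{u_i}-\Theta_{u_j}\|_{\rm HS}$, so that
$$\|\vartheta_i-\vartheta_j\|^2=14(D^2+r_i^2+r_j^2).$$

Since $r_i,r_j\le\rho(i,j)$, Lemma A.1(a) gives $\rho(u_i,u_j)\le5\rho(i,j)$. By (6), the last display is at most $14\cdot202\,\rho(i,j)^2$.

Conversely, (7) gives $\rho(u_j,l_i)\le\rho(u_i,l_i)+D=r_i+D$. Therefore
$$\rho(i,j)\le\rho(l_i,u_j)+2r_i+2r_j\le D+3r_i+2r_j\le\|\vartheta_i-\vartheta_j\| .$$
Finally, $d$ vectors span a space of dimension at most $d$. ∎

**Lemma A.3.** Let $|T|=m\ge2$, let $\hat a=\hat a^T$ satisfy (3), and put $r(i)=\min_{j\in T\setminus\{i\}}\|\theta_i-\theta_j\|>0$.

(a) $\sum_{i<j}\hat a_{ij}\|\theta_i-\theta_j\|^2\le3\log m$.

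(b) $\sum_j\hat a_{ij}\le22\log m/(m\,r(i)^2)$ for each $i\in T$.

(c) Divide $T$ into classes. If a function $q$ satisfies $\rho_q(i,j)\ge\|\theta_i-\theta_j\|$ within each class, then
$$\mathcal E_{\hat a}(q)\ge\tfrac29\,H(I\mid\text{class of }I),$$
where $I$ is uniform on $T$ and $H$ is Shannon entropy.

*Proof.* Guo et al. (2005) show that the derivative in $\beta$ of the mutual information between $\theta_I$ and $Z_\beta$ is $\frac12\mathbb E\|\theta_I-\mathbb E[\theta_I|Z_\beta]\|^2$. Integrating, for any prior on finitely many distinct points,
$$\int_0^\infty\mathbb E\|\theta_I-\theta_{J_\beta}\|^2\,\mathrm d\beta=4H(I). \tag{8}$$

(a) By (8), the sum for $a^T$ equals $2\log m$. The error in (3) adds at most $1/2\le\log m$.

(b) Let $\ell_j$ be the likelihood of $Z_\beta$ under $I=j$. For $j\ne i$, the posterior probability of $j$ is at most $\min(1,\ell_j/\ell_i)\le\sqrt{\ell_j/\ell_i}$. Hence
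$$\mathbb P(J_\beta=j\mid I=i)\le e^{-\beta\|\theta_i-\theta_j\|^2/8}. \tag{9}$$
It follows that
$$\sum_ja^T_{ij}\le\frac1m\int_0^\infty\min\big(1,me^{-\beta r(i)^2/8}\big)\,\mathrm d\beta=\frac{8(1+\log m)}{m\,r(i)^2}.$$
The error in (3) adds at most $1/(m\,r(i)^2)$, and $9+8\log m\le22\log m$.

(c) Draw $J'_\beta$ from the posterior given both $Z_\beta$ and the class of $I$. Take $J_\beta$ conditionally independent of $(I,J'_\beta)$ given $Z_\beta$. Then $(J'_\beta,J_\beta)$ has the same law as $(I,J_\beta)$. Since $I$ and $J'_\beta$ lie in one class, (4) gives
$$\mathbb E\|\theta_I-\theta_{J'_\beta}\|^2\le\mathbb E\rho_q(I,J'_\beta)^2\le9\,\mathbb E\rho_q(I,J_\beta)^2 .$$
Integrate over $\beta$. By (8), applied within each class, the left side gives $4H(I\mid\text{class of }I)$. The right side gives $18\mathcal E_{a^T}(q)\le18\mathcal E_{\hat a}(q)$. ∎

### A.2 Proof of Proposition 2.5

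*Part 1.* Each $\theta_i$ is within squared distance $y_i$ of its center, and $\sum_iy_i=2B$. Let $\bar\theta_C$ be the mean of the points in $C$. By (2),
$$\mathcal E_{\mathcal Q}(g)\le\sum_{C\in\mathcal Q}\frac2{|C|}\sum_{i<j\in C}\|\theta_i-\theta_j\|^2=2\sum_{C\in\mathcal Q}\sum_{i\in C}\|\theta_i-\bar\theta_C\|^2\le4B .$$

*Part 2.* Because of the scanning order, any two centers satisfy $\|\theta_i-\theta_j\|^2>\max(y_i,y_j)$. So in round $t$,
$$r_t(i)^2>B(p_i+1/d). \tag{10}$$
Put $x_{ti}=B/(m\,r_t(i)^2)$, which vanishes outside $T_t$. By (10), $x_{ti}\le d$ and $\sum_ip_ix_{ti}\le1$.

Since $e^u\le1+2u$ on $[0,1]$, the sum $\sum_i\exp(\sum_{t'\le t}x_{t'i}/d)$ grows by a factor of at most $1+2/d$ per round. It starts at $d$, so $\sum_tx_{ti}\le d\log d+2R\le3R$. Equivalently,
$$\frac1R\sum_{t=1}^R\frac1{r_t(i)^2}\le\frac{3m}B\qquad\text{for every }i. \tag{11}$$
Lemma A.3(b) and (11) show that $w$ has degree at most 1. Lemma A.3(a) and (2) give $\mathcal E_w(g)\le B/22$.

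*Part 3.* Apply Lemma A.1(c) to $h$, and put $\delta_i=\rho_h(i,o_C)$ for $i\in C\in\mathcal P$. Then $\sum_i\delta_i^2\le10^{-7}\kappa B$.

Call $i\in T_t$ *displaced* if $\delta_i>r_t(i)/900$. By (11), the average number of displaced features per round is at most
$$900^2\cdot\frac{3m}B\sum_i\delta_i^2\le\frac{m-k}4 .$$
So in at least half of the rounds, the number $m'$ of undisplaced features in $T_t$ is at least $(m+k)/2$. Fix such a round.

Divide the undisplaced features into classes according to $\mathcal P$, and make each displaced feature its own class. Convexity of $u\log u$ and $m'\ge\max(m/2,\sqrt{mk})$ give
$$H(I\mid\text{class of }I)\ge\frac{m'}m\log\frac{m'}k\ge\frac14\log\frac mk .$$

Let $i\ne j$ lie in one class. By (10), $\|\theta_i-\theta_j\|^2>B/d$, so (2) gives $\rho_g(i,j)\ge\|\theta_i-\theta_j\|/150$. By (4),
$$\rho_h(i,j)\le\tfrac32(\delta_i+\delta_j)\le\|\theta_i-\theta_j\|/300.$$
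Thus $q=300(g-h)$ satisfies the hypothesis of Lemma A.3(c). Summing over these rounds,
$$\mathcal E_w(g-h)\ge\frac B{66\log m}\cdot\frac12\cdot\frac1{300^2}\cdot\frac29\cdot\frac14\log\frac mk\ge10^{-9}\lambda B .\qquad∎$$

### A.3 Implementation of Algorithm 1

**Lemma A.4.** Algorithm 1 can be run in time polynomial in $d$, $1/B$ and $\log(1/\alpha)$ so that, with probability at least $1-\alpha$, (2) and (3) hold every time they are used.

*Proof.* Suppose they have held so far. All earlier weights then have degree at most 1. So each operator
$$1-\eta\Delta_w=\Big(1-\eta\sum_{i<j}w_{ij}\Big)+\eta\sum_{i<j}w_{ij}E_{\{i,j\}}$$
is a Markov kernel preserving $\mathcal L(X)$. Resampling a pair is a random swap, a Gaussian draw or a binomial draw. Starting from $x$, apply the kernels from the latest to the earliest and draw a response. Its mean is $g_n(x)$.

Draw $X$, and obtain $X'$ by resampling $\{i,j\}$ given its aggregate. Generate $Y_1,Y_2$ from $X$ and $Y_1',Y_2'$ from $X'$ by four independent runs of this process. Each has the law of $Y$. The variable
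$$\tfrac12\langle Y_1-Y_1',\,Y_2-Y_2'\rangle$$
has mean $\rho_{g_n}(i,j)^2$ and second moment at most 4. A median of means estimates it within $\zeta=B/(2\cdot10^4d)$, with failure probability $\delta$, from $O(\lceil\zeta^{-2}\rceil\log(1/\delta))$ repetitions.

Adding $2\zeta$ to the estimates gives numbers $u_{ij}\in[\rho_{g_n}(i,j)^2+\zeta,\ \rho_{g_n}(i,j)^2+3\zeta]$. Take the points of Lemma A.2 and add $3\zeta$ to every squared distance, using orthogonal extra coordinates. The resulting squared distances lie in $[u_{ij},3000u_{ij}]$. Thus the semidefinite program
$$u_{ij}\le\|\theta_i-\theta_j\|^2\le3300u_{ij}$$
is feasible with slack of order $\zeta$, and can be solved in polynomial time. Every solution satisfies (2).

For (3), a change of variable gives
$$a^T_{ij}\|\theta_i-\theta_j\|^2=\frac1m\int_0^\infty\mathbb P\big(J_{u/\|\theta_i-\theta_j\|^2}=j\mid I=i\big)\,\mathrm du .$$
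By (9), the integrand is at most $e^{-u/8}$. Truncating at $u=8\log(32m)$ and simulating estimates this quantity within $1/(2m^2)$, in time $\mathrm{poly}(d,\log(1/\delta))$. Adding $1/(2m^2)$ yields (3).

There are polynomially many estimates, each using fresh randomness. A union bound with $\delta=\alpha/\mathrm{poly}(d)$ completes the proof. If an inaccurate estimate makes a step impossible, the algorithm outputs "fail". ∎

The next three proofs work on the event of Lemma A.4. We also use that weights of degree at most 1 satisfy $0\preceq\Delta_w\preceq d/2$. In particular, $\|\Delta_wg\|^2\le\frac d2\mathcal E_w(g)$.

### A.4 Proof of Theorem 2.4

Let $\mathcal P$ attain $\mathrm{opt}_k$. Put $c=10^{-9}$ and $\nu=\lambda/\sqrt\kappa$, and define
$$\Phi(g)=\min_h\big\{\|g-h\|^2+\nu\,\mathcal E_{\mathcal P}(h)\big\}.$$
Taking $h=E_{\mathcal P}f$ shows that $\Phi(f)\le\mathrm{opt}_k$. So $g=g_0$ satisfies
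$$\Phi(g)\le10^{-21}\lambda\sqrt\kappa\,B. \tag{12}$$
We claim that if $g=g_n$ satisfies (12) and Algorithm 2 returns weights $w$, then
$$\Phi(g_{n+1})\le\Phi(g_n)-\eta c\lambda B/2. \tag{13}$$

Let $h$ be the minimizer for $g$, and put $q=g-h$. The optimality condition is $q=\nu\Delta_{\mathcal P}h$. By (12), $\mathcal E_{\mathcal P}(h)\le10^{-21}\kappa B$. Proposition 2.5 therefore gives
$$x:=\mathcal E_w(q)\ge c\lambda B,\qquad \sqrt{\mathcal E_w(h)}\le\sqrt B+\sqrt x .$$
By Lemma A.1(d),
$$\langle q,\Delta_wg\rangle=x+\nu\langle\Delta_{\mathcal P}h,\Delta_wh\rangle\ge x-\sqrt{8\nu^2\mathcal E_{\mathcal P}(h)}\,\big(\sqrt B+\sqrt x\big).$$

Here $8\nu^2\mathcal E_{\mathcal P}(h)\le8\cdot10^{-21}\lambda^2B\le(c\lambda/4)^2B$. Also $c\lambda B\le x$ and $c\lambda\sqrt B\le\sqrt x$. The subtracted term is thus at most $x/2$, so
$$\langle q,\Delta_wg\rangle\ge c\lambda B/2.$$

Using the same $h$ to bound $\Phi(g_{n+1})$,
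$$\Phi(g_{n+1})\le\|q-\eta\Delta_wg\|^2+\nu\mathcal E_{\mathcal P}(h)\le\Phi(g)-\eta c\lambda B+\eta^2dB/2 .$$
Since $\lambda\ge1/(m\log m)\ge d^{-2}$, we have $\eta d\le c\lambda$. This proves (13), and so (12) persists.

If the algorithm failed, (13) would hold $1/\eta$ times. The potential would fall by $c\lambda B/2$, which exceeds the bound (12) on its initial value. This is impossible because $\Phi\ge0$. ∎

### A.5 Proof of Theorem 3.1

Suppose a partition $\mathcal Q$ is output at iteration $n\le1/\eta$. For $t<n$, let $\Delta_t$ and $\mathcal E_t$ correspond to the weights of iteration $t$. Then $\mathcal E_t(g_t)\le B$. We show that $g_n$ is close to $f$.

Fix $t<n$ and put $x_u=\mathcal E_t(g_u)$ for $t\le u\le n$. For $u<n$, Lemma A.1(d) gives
$$\begin{aligned}x_{u+1}&=x_u-2\eta\langle\Delta_tg_u,\Delta_ug_u\rangle+\eta^2\mathcal E_t(\Delta_ug_u)\\&\le x_u+4\eta\sqrt{x_uB}+\eta^2d^2B/4\\&\le(1+2\eta)x_u+3\eta B .\end{aligned}$$
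Since $x_t\le B$ and $n\eta\le1$, we obtain $\mathcal E_t(g_n)\le4e^2B\le30B$.

Now $f-g_n=\eta\sum_{t<n}\Delta_tg_t$. By Cauchy–Schwarz for each form $\mathcal E_t$,
$$|\langle g_n,f-g_n\rangle|\le\eta\sum_{t<n}\sqrt{\mathcal E_t(g_n)\mathcal E_t(g_t)}\le\sqrt{30}\,B .$$
Moreover, $\|f\|^2-\|g_n\|^2\le2\eta\sum_{t<n}\mathcal E_t(g_t)\le2B$. Hence
$$\|f-g_n\|^2=\|f\|^2-\|g_n\|^2-2\langle g_n,f-g_n\rangle\le13B .$$

Lemma A.1(b) and Proposition 2.5 give $\|g_n-E_{\mathcal Q}g_n\|^2\le4B$. Therefore
$$L(\mathcal Q)\le(\sqrt{13}+2)^2B\le32B.$$
If $\mathrm{opt}_K>32B$, no such partition exists, so the algorithm fails and the test rejects. ∎

### A.6 Proof of Theorem 3.2

Run Algorithm 1 with $B=2^j\varepsilon/32$ for $j=0,1,\dots$ until it outputs a partition. If $B>1$ is reached, output a single group, whose loss is at most 1. There are $O(\log(2/\varepsilon))$ runs, and we divide $\alpha$ among them.

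By Theorem 3.1, the loss is at most $32B$ for the last budget. If $j=0$, this equals $\varepsilon$. Otherwise the run with budget $B/2$ failed. The proof of Theorem 2.4 then shows that $B/2<\Gamma(k,K)\mathrm{opt}_k$ for every $k\le K$.

For the third row of the table, $m>2k^{1+\gamma}$ gives $\kappa\ge1/2$ and $\lambda\ge\gamma/(1+\gamma)$. The other rows follow by substitution. ∎

### A.7 Proof of Theorem 4.1

Let $s=\lceil1/\gamma\rceil\ge4$. Dinur et al. (2005) show that minimum vertex cover in $s$-uniform hypergraphs is NP-hard to approximate within any constant factor below $s-1$. Take such a hypergraph with $n$ vertices, none isolated, and $M$ edges.

Since $(s-1)(1+\gamma)<s$, we can choose $D=2^r\ge2$, polynomial in $M$, such that
$$k:=MD^{s-1}\quad\text{satisfies}\quad2k^{1+\gamma}<D^s .$$

*The model.* For each edge $F$ and each $z=(z_v)_{v\in F}$ with $z_v\in\mathbb F_2^r$, introduce an independent uniform $\pm1$ feature $(F,z)$. Thus $d=MD^s$. The *$v$-label* of $(F,z)$ is $z_v$ if $v\in F$, and 0 otherwise.

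For nonzero $u\in\mathbb F_2^r$, let $S_{v,u}$ be the set of features whose $v$-label has inner product 1 with $u$. Let $Y=\prod_{i\in S_{v,u}}X_i$ for a uniformly random hidden pair $(v,u)$. Then $f$ is a sum of parity functions, each with squared coefficient $a=(n(D-1))^{-2}$.

Two sets $S_{v,u}$ and $S_{v',u'}$ with different indices differ in at least $D^s/2>4$ features. Indeed, on the block of an edge containing $v$, their indicators are distinct linear functionals of $z$.

*The loss.* The operator $E_{\mathcal P}$ averages Fourier coefficients over the orbits of sets under permutations within groups. An orbit of size $N$ that contains $b$ of our sets contributes $ab(1-b/N)$ to $L(\mathcal P)$.

If $N>1$, each of these $b$ sets has a neighbor in the orbit that differs from it in two features. By the separation above, these neighbors are distinct and none is one of our sets. So $N\ge2b$. Each $S_{v,u}$ that is not a union of groups thus contributes between $a/2$ and $a$, and the others contribute zero.

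Let $U(\mathcal P)$ be the set of vertices $v$ whose label is nonconstant on some group. For $v\in U(\mathcal P)$, at least $D/2$ of the sets $S_{v,u}$ are not unions of groups. For other vertices, all of them are. Hence
$$\tfrac14aD\,|U(\mathcal P)|\le L(\mathcal P)\le aD\,|U(\mathcal P)|. \tag{14}$$

*The reduction.* Let $U_0$ be a minimum vertex cover. Group the features by $F$ and $(z_v)_{v\in F\setminus U_0}$. This gives at most $k$ groups, and $U(\mathcal P)\subseteq U_0$. So $\mathrm{opt}_k\le aD|U_0|$.

Conversely, a partition with fewer than $D^s$ groups merges two features in the block of every edge. Their labels differ at some vertex of that edge. Thus $U(\widehat{\mathcal P})$ is a vertex cover.

Run the supposed algorithm with $\varepsilon=a/2$. By (14),
$$|U(\widehat{\mathcal P})|\le\frac{0.4}\gamma|U_0|+1\le(0.4s+1)|U_0| .$$
For $s\ge4$ we have $0.4s+1<s-1$. This would imply $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

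### A.8 Proof of Proposition 4.2

Given a graph on $[d]$, number its edges $t=1,\dots,M$. If edge $t$ is $\{i,j\}$ with $i<j$, create the input $t\mathbf 1+\mathbf e_i$ with response $1$ and the input $t\mathbf 1+\mathbf e_j$ with response $-1$. Let $X$ be uniform on these inputs.

The aggregates always reveal $t$. They distinguish the two inputs of an edge exactly when its endpoints lie in different groups. So $L(\mathcal P)$ is the fraction of edges inside groups.

With $\varepsilon=1/(2M)$, trying every $k$ would approximate the chromatic number within $d^{1-\delta}$. This is NP-hard (Zuckerman, 2007). ∎

### A.9 Proof of Proposition 5.1

Write feature $i$ as a sum of $n_i$ i.i.d. subfeatures. The subfeatures satisfy (S2). Let $\mathcal O$ be their partition into original features, so that $f=E_{\mathcal O}f$. Partitions of the original features correspond to partitions coarser than $\mathcal O$, with the same loss. Splitting therefore cannot increase $\mathrm{opt}_k$.

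Apply Theorem 3.2 to obtain a partition $\mathcal Q$ of the subfeatures, with loss $\ell$. For each original feature, choose one of its subfeatures uniformly and move all the others to that subfeature's group. Call the result $\mathcal Q'$. We show that $\mathbb E L(\mathcal Q')\le290\ell$.

Put $g=E_{\mathcal Q}f$ and $h=E_{\mathcal O}g$. By orthogonality, $\|f-h\|^2+\|g-h\|^2=\ell$. Since $\Delta_{\mathcal Q}g=0$ and $E_{\mathcal O}(h-g)=0$, Lemma A.1(b) gives
$$\mathcal E_{\mathcal Q}(h)=\langle\Delta_{\mathcal Q}h,h-g\rangle\le\sqrt\ell\,\|(1-E_{\mathcal O})\Delta_{\mathcal Q}h\|\le\sqrt{\ell\,\mathcal E_{\mathcal O}(\Delta_{\mathcal Q}h)}. \tag{15}$$

Let $w$ be the weights of $\mathcal Q$, and put $b_i=\sum_lw_{il}\rho_h(i,l)$. By Cauchy–Schwarz, $\sum_ib_i^2\le4\mathcal E_{\mathcal Q}(h)$.

If $i,j$ lie in one group of $\mathcal O$, then $\nabla_{ij}h=0$. So $\nabla_{ij}$ annihilates every term of $\Delta_{\mathcal Q}h$ whose pair is disjoint from $\{i,j\}$, and $\|\nabla_{ij}\Delta_{\mathcal Q}h\|\le b_i+b_j$. Hence
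$$\mathcal E_{\mathcal O}(\Delta_{\mathcal Q}h)\le4\sum_ib_i^2\le16\,\mathcal E_{\mathcal Q}(h).$$
With (15), this gives $\mathcal E_{\mathcal Q}(h)\le16\ell$.

Choose centers for $\mathcal Q$ by Lemma A.1(c). By Lemma A.1(a), subfeatures of one feature have identical $\rho_h$-distances to every center. The random reassignment therefore preserves the expected sum of squared distances to the assigned centers, which is at most $16\ell$. By (4), $\mathbb E\,\mathcal E_{\mathcal Q'}(h)\le9\cdot16\ell$. Thus
$$\mathbb E L(\mathcal Q')\le2\|f-h\|^2+2\,\mathbb E\,\mathcal E_{\mathcal Q'}(h)\le290\ell .$$

Each reassignment has loss at most $580\ell$ with probability at least $1/2$. Repeat it $O(\log(2/\alpha))$ times, estimate each loss as in Lemma A.4 by resampling all groups, and keep the best. Rescaling $\varepsilon$ and $\alpha$ completes the proof. ∎

### A.10 Proof of Proposition 2.2

In part 1, $E_C$ replaces each $\beta_i$ with $i\in C$ by the mean coefficient of $C$. Both formulas follow. In part 2, $f(x)$ is the conditional distribution function, which determines the conditional law. In part 3, $\|f(x)-f(x')\|^2=\sum_y|p(y|x)-p(y|x')|$ and $\nabla_{ij}=(1-\tau_{ij})/2$. ∎

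### A.11 Proof of Proposition 2.3

Let $X\sim\mathsf N(0,I_d)$. For $u\in\{\pm d^{-1/2}\}^d$ with $\sum_iu_i=0$, take $Y=\frac12(f_1(X),f_2(X))$, where
$$f_1(x)=\langle u,x\rangle,\qquad f_2(x)=b\,\operatorname{sign}\!\!\prod_{i<j:\,u_i=u_j}\!\!(x_i-x_j),\qquad b^2=\frac{4(d-1)}{d^2}.$$
Then $\mathbb E\|Y\|^4\le1$.

If $u_i=u_j$, then $\rho_{f_1}(i,j)=0$ and $\rho_{f_2}(i,j)^2=b^2$.

If $u_i\ne u_j$, then $\rho_{f_1}(i,j)^2=2/d$. The swap multiplies $f_2$ by $(-1)^N$, where $N$ counts the coordinates lying strictly between $x_i$ and $x_j$. The ranks of $x_i$ and $x_j$ are uniform distinct elements of $[d]$, so $\mathbb E(-1)^N=1/(d-1)$. Hence
$$\rho_{f_2}(i,j)^2=\frac{b^2(d-2)}{2(d-1)}=b^2-\frac2d.$$
In both cases $\rho_f(i,j)^2=b^2/4$, whatever $u$ is.

Grouping by the sign of $u_i$ has loss $b^2/4\le1/d$. On the other hand, fix a partition $\mathcal P$ and let $\Pi$ average coordinates within its groups. For uniform $u$ we have $\mathbb E\|\Pi u\|^2=(|\mathcal P|-1)/(d-1)$. The component $f_1$ alone then gives
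$$\mathbb E L(\mathcal P)\ge\frac14\cdot\frac{d-|\mathcal P|}{d-1},$$
which is at least $1/8$ when $|\mathcal P|\le d/2$. ∎
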